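# How Many Exploit Steps Does Population Based Training Need? Tight Regret Bounds for Categorical Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Population based training repeatedly overwrites weak agents with strong ones. Parker-Holder, Nguyen, Desai and Roberts model its categorical choices as an adversarial bandit with $C$ arms and $B$ agents. For fixed $C$ and $B$, they bound the regret against schedules with $V$ segments by $O(V\sqrt{T\log T})$, crediting the population with its best agent in each of the $T$ rounds. We determine the best possible regret when the population may perform only $M$ such exploit steps, at times of its choosing. Rewards are additive and chosen by an oblivious adversary, regret is measured in expectation, and $3\le B<C$ are fixed. Against a single arm, the minimax regret is of order $1+\sqrt T e^{-\Theta(M)}$. Against $V\ge2$ segments, with $V$ known, it is of order

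$$\sqrt{VT}\,e^{-\Theta(\sqrt{M/V})}+V\,\frac{\ln(eT/V)}{\ln(e+M/V)}.$$

Bounded regret therefore takes logarithmically many exploit steps against a single arm, and polynomially many once the comparator may switch. For a single arm we also find the dependence on $C$ and $B$ when $C\ge512B\ln B$. If the exploit times are fixed in advance, the regret is $\Omega(\sqrt{T/(M+1)})$.

## 1 Introduction

Population Based Training (PBT, [1]) tunes hyperparameters during a single run of several agents. Its *explore* step proposes new hyperparameters, and its *exploit* step copies the weights of strong agents over those of weak ones. Population Based Bandits (PB2, [2]) turned the explore step into a bandit problem. Parker-Holder et al. [3] extended PB2 to categorical hyperparameters with the algorithm TV.EXP3.M.

The regret bound for TV.EXP3.M grows at least like $\sqrt T$, which is the rate of a single agent. Yet it credits the population with its best reward in every round, and collecting that reward takes an exploit step after every round. Each such step requires comparing agents and moving weights between them. We ask how far the bound can be improved, and how many exploit steps the improvement needs.

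**Table 1.** Adversarial rewards, observed only at the arms played. Here $3\le B<C$, $V$ and $\epsilon\in(0,1)$ are fixed.

| Algorithm | Comparator segments | Exploit steps | Regret |
|---|---|---|---|
| TV.EXP3.M [3] | $V\ge1$ | $T$ | $O(\sqrt{T\log T})$ |
| FPML-partial [4] | $V=1$ | $T$ | $O(T^{1/(B+1)})$ |
| This work | $V=1$ | $O(\log T)$ | $O(1)$ |
| This work | $V\ge2$ | $O(\log^2T)$ | $O(\log T/\log\log T)$ |
| This work | $V\ge2$ | $T^\epsilon$ | $O(1)$ |

We work in the additive reward model of [3], with an oblivious adversary and expected regret. Our contributions are of two kinds.

**Technical.** For fixed $3\le B<C$, we give upper and lower bounds for every horizon, exploit budget and number of segments. They match up to constant factors, including a constant factor in the exponent. The lower bounds separate the stationary and time-varying problems. Reaching regret $T^{0.49}$ takes $\Theta(\log T)$ exploit steps against one arm, and $\Theta(\log^2T)$ against a schedule that switches once.

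**Algorithmic.** Our algorithms exploit when the agents' scores have spread beyond a threshold, and they widen the threshold as the run proceeds. Timing of this kind is necessary. With times fixed in advance, as in PBT and PB2, bounded regret needs $\Omega(T)$ exploit steps.

## 2 Related Work

Regret analyses of population based methods [2, 3, 5] concentrate on the explore step. Doulazmi et al. [6] show empirically that the frequency of selection strongly affects PBT. We know of no earlier minimax analysis of the number of exploit steps.

Exploiting in every round gives a game in which the learner receives the best of several arms. Falck and Orton [4] obtain the rate in Table 1 for this game. Bhaskara et al. [7] obtain horizon-independent regret with two probes per round under full feedback, and with three probes for independent stochastic arms. They raise adversarial bandits as an open problem. The idea that the gain from selection can cancel a variance term in the regret comes from their work. Here the cancellation must work under adversarial bandit feedback, with selection in very few rounds.

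The closest budgeted model is that of Russo et al. [8], where the learner may ask $M$ times for the best arm of the current round. Under full feedback its minimax regret is $\Theta(\min\{\sqrt T,T/M\})$. Bacchiocchi et al. [9] study the bandit version. A query concerns one round, whereas an exploit step selects among whole trajectories. This is why our regret can fall exponentially in $M$.

Our algorithms use mirror descent [10], second-order regret bounds [11], regret matching [12] and CUSUM statistics [13]. Extra observations reserved for exploration appear in [14]. Copying successful runs is the "go with the winners" principle [15], and our trigger resembles adaptive resampling in sequential Monte Carlo [16]. The lower bounds build on the hidden biased arm of [17] and on the trade-off between delay and false alarms in change detection [18].

## 3 The Case for Counting Exploit Steps

### 3.1 Population Based Training with a Budget

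There are $C$ arms (categories), $B$ agents and $T$ rounds. Throughout, $3\le B<C$. An adversary fixes reward vectors $g_1,\dots,g_T\in[0,1]^C$ in advance. Agent $b$ has a score $F^b$, initially zero. In round $t$, a possibly randomized *tuner* acts as follows.

1. **Explore.** It assigns an arm $c_t^b$ to each agent. Agents may share an arm.
2. **Train.** It observes each $g_t(c_t^b)$, which is added to $F^b$.
3. **Exploit (optional).** Any agents may overwrite their scores with those of other agents.

At most $M$ rounds may contain an exploit step, where $0\le M\le T$. The best agent is returned at the end. For $1\le V\le T$, the minimax regret is

$$R(T,M,V)=\inf_{\text{tuner}}\ \sup_{g,\,c^*}\ \Big(\sum_{t=1}^Tg_t(c_t^*)-\mathbb E\max_bF^b\Big),$$

where $c^*$ ranges over schedules with at most $V$ constant segments. The tuner knows $T$, $M$ and $V$. We write

$$n=C/B,\qquad N=n+\ln C.$$

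### 3.2 Case Study: TV.EXP3.M

Theorem 1 of [3] states the bound $(1+e+V)\sqrt{(e-1)nT\ln(nT)}$. Its proof compares with a schedule of $V$ segments, and the bound is later applied to adversarial rewards. We adopt this adversarial reading.

Two measures of the population's reward occur in that paper. The proof of its Theorem 1 uses $\sum_t\max_bg_t(c_t^b)$, which is our case $M=T$. The proof of its Theorem 2 uses $\max_b\sum_tg_t(c_t^b)$, which is our case $M=0$. For fixed $C$ and $B$, our results show that these have minimax regret $\Theta(V)$ and $\Theta(\sqrt{VT})$ respectively. They also cover every budget in between.

## 4 Efficient Use of Exploit Steps

In both algorithms below, an exploit step makes every agent copy the best one.

### 4.1 Racing Agents

The first $h=\lfloor B/2\rfloor+1$ agents are *racers*. They draw arms independently from a common distribution $p$. The other agents explore uniformly. Learning $p$ costs regret proportional to the variance of the rewards under $p$. The same variance drives the racers apart, so selecting among them recovers the cost. Each exploit step also yields a surplus, which pays for restarting with a smaller learning rate.

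For $\delta\in(0,1]$, define $\nu$ and a convex function $\phi$ on $[0,\infty)$ by

$$\nu(x)=1+\frac4{B(x+1/C)},\qquad\phi''(x)=\frac{\nu(x)}{x+\delta/C}.$$

Let $D$ be the Bregman divergence of $p\mapsto\sum_c\phi(p_c)$. Put $V_i=V+(V-1)i$ and $\eta_i=2^i\sqrt{NV/T}$.

> **Algorithm 1: Race$(J)$.** Run stages $i=J,J-1,\dots,0$ until the rounds are used up. Stage $i$ starts from uniform $p$ and uses $\eta=\eta_i$, $\lambda=96\eta_i$ and $\delta=4^{-i}$. In each round:
>
> 1. Racers draw arms from $p$ and the other agents draw uniformly, all independently.
> 2. Let $o_c=1-(1-p_c)^{h-1}(1-1/C)^{B-h}$. If one of the agents $2,\dots,B$ played $c$, set $\hat g(c)=(g_t(c)-g_t(c_t^1))/o_c$. Otherwise set $\hat g(c)=0$.
> 3. Replace $p$ by the probability vector $p'$ maximizing $\eta\langle p',\hat g\rangle-D(p',p)$.
> 4. If $i\ge1$ and $\max_{b\le h}e^{\lambda F^b}>\frac34\sum_{b\le h}e^{\lambda F^b}$, exploit.
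>
> Stage $i\ge1$ ends after $\lceil6400NV_i/\ln B\rceil$ exploit steps.

**Proposition 1.** Let $J\ge0$ satisfy $\eta_J\le1/96$. Then Race$(J)$ uses at most $7000NJV_J/\ln B$ exploit steps, and its expected regret is at most

$$P_J:=11NV_J/\eta_J=11V_J2^{-J}\sqrt{NT/V}.$$

If it is started at a later round from equal scores, the same bounds hold for the remaining rounds.

### 4.2 Watching for Change Points

For $V\ge2$, Proposition 1 stops improving at regret of order $V\ln(eT/V)$. To go lower, we precede Race with a phase that reacts faster when an arm improves.

Given $L\ge1$, set

$$\gamma=\frac1{6C},\qquad\theta=\frac{e^{-L}}{4L},\qquad\lambda=\frac{4L}\theta,\qquad\ell=\frac{\ln(T/V)}L.$$

Define $H$ by $H''(x)=\gamma\min\{1,e^{Lx}\}$ and $H(-\infty)=H'(-\infty)=0$. The current weight of agent 2 is

$$\pi=\frac{\theta e^{\lambda F^2}}{(1-\theta)e^{\lambda F^1}+\theta e^{\lambda F^2}}.$$

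> **Algorithm 2: Watch$(L)$.** Start with $x_j=0$ for each arm $j$. In each round:
>
> 1. Compute $v_j=\min\{H'(x_j),2\gamma\}$, $u_j=H'(x_j)-v_j$, $y_j=2H''(x_j+1)$ and $z_j=(v_j-\pi y_j)/(1-\pi)$.
> 2. Draw an arm $I$ with probability proportional to $u_I$. If $u=0$, take $I=1$.
> 3. Agents $(1,2)$ play $(I,j)$ with probability $y_j$, play $(j,I)$ with probability $z_j$, and otherwise play $(I,I)$. The other agents play one independent uniform arm $S$.
> 4. Set $x_S\leftarrow\max\{x_S+g_t(S)-g_t(I),-\ell\}$. If now $x_S\ge2/\gamma$, reset it to $0$.
> 5. If the updated weight $\pi$ lies outside $[\theta/2,2\theta]$, exploit.

**Proposition 2.** Suppose $\eta_J\le1/96$ and $me^{-7L}\ge P_J$. Run Watch$(L)$ until it has made $m$ exploit steps, and then run Race$(J)$. The expected regret is at most $VC(\ell+13C)$.

### 4.3 Main Theoretical Results

We write $R\asymp ue^{-\Theta(x)}+v$ if there are constants $a,a'>0$ with

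$$a(ue^{-a'x}+v)\le R\le a'(ue^{-ax}+v).$$

**Theorem 3 (one arm).** Let $3\le B<C$ and $0\le M\le T$.

(a) With constants depending only on $C$ and $B$,
$$R(T,M,1)\asymp\sqrt T\,e^{-\Theta(M)}+1.$$

(b) If $n\ge512\ln B$ and $T\ge n$, then with absolute constants,
$$R(T,M,1)\asymp\sqrt{nT}\,e^{-\Theta(M\ln B/n)}+n.$$

In the range of (b), each halving of the regret thus costs on the order of $C/(B\ln B)$ exploit steps, until the regret reaches order $C/B$.

**Theorem 4 (change points).** Let $3\le B<C$, $0\le M\le T$ and $2\le V\le T$. With constants depending only on $C$ and $B$,

$$R(T,M,V)\asymp\sqrt{VT}\,e^{-\Theta(\sqrt{M/V})}+V\,\frac{\ln(eT/V)}{\ln(e+M/V)}.$$

For fixed $V\ge2$, the regret is therefore bounded if and only if $M=T^{\Omega(1)}$.

**Theorem 5 (times fixed in advance).** Suppose the tuner chooses the $M$ rounds in which it may exploit before seeing any reward, possibly at random. Then its worst-case regret against one arm is at least $a\sqrt{T/(M+1)}$, where $a=a(C,B)>0$.

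All proofs are in Appendix A.

### 4.4 Discussion

A single hard bandit instance does not give the lower bounds, because a population can exploit its noise and overtake the best arm. We concatenate instances of geometrically growing length and stop after one in which the tuner spent few exploit steps. Against one arm, the tuner must spend a constant number of steps on each scale. A switching comparator can also hide *when* an arm is good. Covering $d$ scales then costs order $d$ steps on each, which explains the square root in the exponent of Theorem 4.

The lower bounds allow any copying rule, including truncation selection. They also apply to tuners that must use distinct arms, as TV.EXP3.M does. Except for Theorem 3(b), they hold even if the tuner sees all rewards.

The upper bounds rely on three features of the model. Scores are sums of observed rewards, rewards do not depend on an agent's history, and agents may share an arm. In particular, we do not model evaluation noise. We have not optimized the constants, and we make no empirical claim.

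## 5 Conclusion and Future Work

In the adversarial model of categorical PBT with fixed $3\le B<C$, the regret can be made independent of the horizon. Against one arm this takes $\Theta(\log T)$ well-timed exploit steps. Against a schedule with a single switch it takes polynomially many.

Our upper bounds use a third agent for exploration, so $B=2$ remains open. So do the sharp dependence on $C$ and $B$ in Theorem 4, adaptation to unknown $V$, and the corresponding trade-off for continuous hyperparameters.

## Appendix A. Theoretical Results

In one-round calculations we drop the index $t$ and condition on the past.

### A.1 Analysis of Race

**Lemma 6.** Conditionally on the history at the start of stage $i$, with sums over the rounds of that stage,

$$\mathbb E\sum_t\big(g_t(c_t^*)-\langle p_t,g_t\rangle\big)\le\frac{10NV_i}{\eta_i}+4\eta_i\,\mathbb E\sum_t\operatorname{Var}_{p_t}(g_t).$$

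*Proof.* **The estimator.** Since $B\ge3$, both $h-1$ and $B-h$ are at least $B/4$. Thus $o_c\ge1-e^{-B(p_c+1/C)/4}$. The inequality $1/(1-e^{-y})\le1+1/y$ gives $1/o_c\le\nu(p_c)$. Agent 1 draws independently of the others, so

$$\mathbb E\hat g(c)=g(c)-\langle p,g\rangle,\qquad|\hat g(c)|\le\nu(p_c),\qquad\mathbb E\hat g(c)^2\le\nu(p_c)\,\mathbb E\big(g(c)-g(c^1)\big)^2.$$

**One step.** Let $e_c$ be the point mass at $c$. The optimality condition for $p'$ gives

$$\eta\langle e_{c^*}-p,\hat g\rangle\le D(e_{c^*},p)-D(e_{c^*},p')+\big[\eta\langle p'-p,\hat g\rangle-D(p',p)\big].\tag{1}$$

Coordinate $c$ contributes to the bracket a concave function of $z=p'_c-p_c$. Put $y=p_c+\delta/C$. On $[0,p_c+y]$ we have $x+\delta/C\le2y$ and $\nu(x)\ge\nu(p_c)/2$, so $\phi''\ge\nu(p_c)/(4y)$.

The derivative of the contribution at $z=y$ is therefore at most $\eta\nu(p_c)-\nu(p_c)/4\le0$. Hence its maximum is attained at some $z\le y$, and is at most

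$$\sup_z\Big(\eta\hat g(c)z-\frac{\nu(p_c)z^2}{8y}\Big)=\frac{2\eta^2\hat g(c)^2y}{\nu(p_c)}.$$

Summing over $c$, the bracket has expectation at most $4\eta^2\operatorname{Var}_p(g)+2\eta^2\delta$.

**Telescoping.** We have $\nu\le1+4n$ and $\int_{1/C}^1\phi''\le\ln C+4n$. At the uniform distribution, therefore,

$$D(e_c,p)=\int_{1/C}^1(1-x)\phi''(x)\,dx+(C-1)\int_0^{1/C}x\phi''(x)\,dx\le\ln C+1+8n\le8N.$$

A switch of the comparator from $c$ to $c'$ changes the divergence by

$$\phi'(p_c)-\phi'(p_{c'})\le\int_0^1\phi''\le4N\big(1+\ln(1+1/\delta)\big)\le8N(1+i).$$

Whether a round belongs to the stage is known before that round. We may thus sum (1) over the stage and take expectations. Since $2\eta^2\delta T=2NV$, the terms other than the variance total at most

$$8N+8N(V-1)(1+i)+2NV\le10NV_i.$$

Dividing by $\eta$ proves the lemma. ∎

Define the soft maximum of the racers' scores and their weights by

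$$\Phi=\frac1\lambda\ln\Big(\frac1h\sum_{b\le h}e^{\lambda F^b}\Big),\qquad\pi_b=\frac1he^{\lambda(F^b-\Phi)}.$$

We always have $\Phi\le\max_bF^b$. When the scores are equal, $\Phi$ is their common value for every $\lambda$.

**Lemma 7.** Let $\lambda\le1$. Training increases $\Phi$ in expectation by at least $\langle p,g\rangle$. If $\max_b\pi_b\le3/4$, the expected increase is at least $\langle p,g\rangle+\frac\lambda{24}\operatorname{Var}_p(g)$. Each exploit step of Race increases $\Phi$ by at least $\ln B/(3\lambda)$.

*Proof.* Let $\xi_b=g(c^b)$ and $f(s)=\ln\sum_b\pi_be^{s\xi_b}$. Training adds $f(\lambda)/\lambda$ to $\Phi$.

The derivative $f''(s)$ is the variance of $\xi$ under the weights proportional to $\pi_be^{s\xi_b}$. For $s\in[0,1]$ these weights are at least $\pi_b/e$, so $f''(s)\ge\operatorname{Var}_\pi(\xi)/e$. Hence

$$f(\lambda)/\lambda\ge\sum_b\pi_b\xi_b+\frac\lambda{2e}\operatorname{Var}_\pi(\xi).$$

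By independence, $\mathbb E\operatorname{Var}_\pi(\xi)=(1-\sum_b\pi_b^2)\operatorname{Var}_p(g)$. The first two claims follow, since $\sum_b\pi_b^2\le\max_b\pi_b$ and $8e<24$.

An exploit step occurs when some $\pi_b>3/4$. It raises $\Phi$ to at least $F^b=\Phi+\lambda^{-1}\ln(h\pi_b)$. Finally, $3h/4\ge3(B+1)/8\ge B^{1/3}$ for $B\ge3$. ∎

*Proof of Proposition 1.* The bound on the number of exploit steps follows from $N\ge\ln B$.

Call the *deficit* of a stage the comparator's reward in it minus the increase of $\Phi$ due to training. In a stage $i\ge1$, every round starts with $\max_b\pi_b\le3/4$. Since $\lambda/24=4\eta_i$, the variance terms in Lemmas 6 and 7 cancel. In stage 0, the variance term of Lemma 6 is at most $\eta_0T=NV/\eta_0$. So if stage $i$ is reached, its conditional expected deficit is at most $P_i=11NV_i/\eta_i$.

The exploit steps of a completed stage $i\ge1$ increase $\Phi$ by at least

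$$\frac{6400NV_i}{\ln B}\cdot\frac{\ln B}{288\eta_i}\ge\frac{22NV_i}{\eta_i}\ge P_{i-1}.$$

Stages change when the scores are equal, so changing $\lambda$ does not affect $\Phi$. If $q_i$ is the probability of reaching stage $i$, the regret is at most

$$\sum_{i=0}^Jq_iP_i-\sum_{i=1}^Jq_{i-1}P_{i-1}=P_J.$$

The argument uses only equal initial scores and at most $T$ rounds. ∎

### A.2 Analysis of Watch

*Proof of Proposition 2.* **The probabilities are valid.** Every round starts with $\theta/2\le\pi\le2\theta\le1/4$. We have $H''\le LH'$ and $H''(x+1)\le e^LH''(x)$. Thus

$$\pi y_j\le4\theta Le^LH'(x_j)=H'(x_j).$$

Also $y_j\le2\gamma$, so $\pi y_j\le v_j$ and $z_j\ge0$. Finally, $y_j+z_j\le6\gamma=1/C$.

**The population's potential.** During Watch, let

$$\Phi=\lambda^{-1}\ln\big((1-\theta)e^{\lambda F^1}+\theta e^{\lambda F^2}\big),\qquad\psi_a(r)=\lambda^{-1}\ln(1-a+ae^{\lambda r}).$$

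Again $\Phi\le\max_bF^b$, with equality when the scores are equal. Put $r_j=g(j)-g(I)$. The increase due to training satisfies

$$\mathbb E\Delta\Phi=\mathbb Eg(I)+\sum_j\mathbb E\big[y_j\psi_\pi(r_j)+z_j\psi_{1-\pi}(r_j)\big].\tag{2}$$

We claim that for every $r\in[-1,1]$,

$$H(x_j+r)-H(x_j)\le u_jr+y_j\psi_\pi(r)+z_j\psi_{1-\pi}(r).\tag{3}$$

We use $\psi_a(0)=0$, $\psi_a'(0)=a$, $\psi_a''=\lambda\psi_a'(1-\psi_a')$ and $\pi y_j+(1-\pi)z_j=v_j$.

*Case $r\ge0$.* For $s\ge0$, as long as $\psi_\pi'(s)\le3/4$, we have $\psi_\pi''(s)\ge\lambda\theta/8\ge1/2$. Thus $\psi_\pi'(s)\ge\pi+s/2$ on $[0,1]$, and $\psi_\pi(r)\ge\pi r+r^2/4$. Convexity gives $\psi_{1-\pi}(r)\ge(1-\pi)r$. The right side of (3) is therefore at least $H'(x_j)r+H''(x_j+1)r^2/2$. This bounds the left side because $H''$ is nondecreasing.

*Case $r<0$.* For $a\in\{\pi,1-\pi\}$ and $s\le0$, we have $(\ln\psi_a')'(s)\ge\lambda(1-a)\ge L$. Hence $\psi_a'(s)\le ae^{Ls}$, and so

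$$\psi_a(r)\ge af(r),\qquad\text{where }f(r)=(e^{Lr}-1)/L.$$

The right side of (3) is thus at least $u_jr+v_jf(r)$.

- If $u_j=0$, then $H''\le LH'$ gives $H'(x_j+s)\ge v_je^{Ls}$ for $s\le0$. The left side is then at most $v_jf(r)$.
- If $u_j>0$, then $v_j=2\gamma$, and the left side is at most $(u_j+v_j)r+\gamma r^2/2$. This suffices because $f(r)\ge e^r-1\ge r+r^2/3$.

This proves (3).

**The comparator's potential.** Let $\Psi=C\sum_jH(x_j)-Cx_{c^*}$, where $c^*$ is the comparator's current arm. Clipping at $-\ell$ increases $\Psi$ by at most $CH(-\ell)\le V/(6T)$. A reset does not increase $\Psi$, since $H(x)-H(0)\ge\gamma x^2/2\ge x$ for $x\ge2/\gamma$. Averaging over $S$ gives

$$\mathbb E\Delta\Psi\le\sum_j\mathbb E\big[H(x_j+r_j)-H(x_j)\big]-\mathbb Er_{c^*}+\frac V{6T}.$$

The choice of $I$ ensures $\sum_ju_j\mathbb Er_j=0$. Combining this with (2) and (3),

$$g(c^*)-\mathbb E\Delta\Phi\le-\mathbb E\Delta\Psi+\frac V{6T}.$$

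Between rounds, every $x_j$ lies in $[-\ell,12C]$. So $\Psi\ge-12C^2$, and a comparator switch changes $\Psi$ by at most $C(\ell+12C)$. Initially $\Psi=C^2H(0)\le C/6$. Summing over the rounds of Watch, its expected deficit is at most

$$C/6+12C^2+(V-1)C(\ell+12C)+V/6\le VC(\ell+13C).$$

**Exploit steps.** If $\pi>2\theta$, then $F^2-\Phi=\lambda^{-1}\ln(\pi/\theta)\ge(\ln2)/\lambda$. If $\pi<\theta/2$, then $F^1-\Phi=\lambda^{-1}\ln\frac{1-\pi}{1-\theta}\ge\theta/(2\lambda)$. Each exploit step thus increases $\Phi$ by at least

$$\frac\theta{2\lambda}=\frac{e^{-2L}}{128L^3}\ge e^{-7L}.$$

If Race is reached, these steps have contributed at least $me^{-7L}\ge P_J$. By Proposition 1, this covers the conditional expected regret of Race. ∎

### A.3 Upper Bounds in Theorems 3 and 4

If $\eta_0>1/96$, then $R\le T<96^2NV$, which suffices for both theorems. Here we use that the last term in Theorem 4 is at least $V/2$, and that $N\le3n$ in Theorem 3(b).

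Otherwise, let $J^*$ be the largest $J$ with $\eta_J\le1/96$. Then $P_{J^*}\le2112NV_{J^*}$.

**One arm.** Take $J=\min\{J^*,\lfloor M\ln B/(7000N)\rfloor\}$. Proposition 1 gives

$$R(T,M,1)\le22\sqrt{NT}\,2^{-M\ln B/(7000N)}+2112N.$$

This proves both upper bounds in Theorem 3.

**Change points.** Put $\Lambda=\ln(eT/V)$, so that $J^*\le\Lambda$. Constants may now depend on $C$ and $B$. Since $V_J\le V(1+J)$, Race$(J)$ uses at most $K_1VJ^2$ exploit steps and has regret $O(\sqrt{VT}\,2^{-J/2})$. Also $P_{J^*}\le K_2V\Lambda$. Taking $J=\min\{J^*,\lfloor\sqrt{M/(K_1V)}\rfloor\}$ gives, for some $a>0$,

$$R=O\big(\sqrt{VT}\,e^{-a\sqrt{M/V}}+V\Lambda\big).\tag{4}$$

Let $K_3=\max\{e^{14},2K_1,9K_2^2\}$, and decrease $a$ so that $a\sqrt{K_3}\le1/4$.

If $M\le K_3V\Lambda^2$, the first term of (4) is at least $Ve^{\Lambda/4-1/2}=\Omega(V\Lambda)$. It absorbs the second term, as required.

If $M>K_3V\Lambda^2$, take $L=\frac1{14}\ln(M/V)\ge1$, $m=\lfloor M/2\rfloor$ and $J=J^*$. Race uses at most $M/2$ exploit steps, and

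$$me^{-7L}\ge\sqrt{MV}/3\ge K_2V\Lambda\ge P_{J^*}.$$

Proposition 2 gives $R=O(V+V\ell)=O\big(V\Lambda/\ln(e+M/V)\big)$. ∎

### A.4 Lower Bounds against One Arm

By averaging, it suffices to use random reward sequences drawn in advance. Fix a tuner, and let $R$ denote its worst-case regret. We start with two elementary bounds:

$$R\ge V/C,\qquad\text{and}\qquad R\ge(n-1)/2\ \text{ if }T\ge n.\tag{5}$$

For the first, let a fresh uniform arm pay 1 in each of the first $V$ rounds, and let all other rewards be 0. The regret is at least $V(1-B/C)$.

For the second, let one uniform arm always pay 1 and the others 0. It has been played by round $t$ with probability at most $t/n$. The regret is thus at least $\sum_{t\le n}(1-t/n)\ge(n-1)/2$.

The *excess* of a reward is its value minus $1/2$. For a block of consecutive rounds, define *virtual scores* $X^b$ as follows. They start at 0 and accumulate the excesses of the arms played. At every exploit step they are all raised to their maximum. By induction, the best actual excess score has at any time risen within the block by at most $\max_bX^b$. Let $m$ denote the number of exploit steps in the block.

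**Lemma 8.** For every integer $\tau\ge\tau_0$, there is a random block of length $\tau$ with a random marked arm such that:

- every fixed arm has nonnegative expected total excess;
- the marked arm has expected total excess $G\le\kappa\sqrt\tau$;
- for every tuner, at the end of the block,
$$\mathbb E\max_bX^b\le G-\alpha\sqrt\tau+\beta\sqrt\tau\,\mathbb Em.$$

This holds with either of the following choices.

(a) $\tau_0=1$, $\kappa=\beta=\sqrt{\ln C}$ and some $\alpha=\alpha(C,B)>0$.

(b) If $n\ge512\ln B$: $\tau_0=n/4$, $\kappa=\sqrt n/8$, $\alpha=\sqrt n/32$ and $\beta=8\ln B/\sqrt n$.

*Proof.* **(a)** Let all rewards be independent fair bits, and mark an arm with the largest total. Let $S_s^1,S_s^2,\dots$ be independent sums of $s$ centered fair bits, and put

$$E_k(s)=\mathbb E\max_{b\le k}S_s^b\le\sqrt{s\ln k}.$$

Then $G=E_C(\tau)$. With $s$ rounds remaining, consider $U_s(X)$, where $U_s(x)=\mathbb E\max_{b\le B}(x_b+S_s^b)$.

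Training does not increase this quantity in expectation. To see this, let $\xi_c$ be the next excess of arm $c$. For every $y$,

$$\mathbb E\prod_b\Pr\big(x_b+\xi_{c^b}+S_{s-1}^b\le y\mid\xi\big)\ge\prod_b\Pr\big(x_b+S_s^b\le y\big).$$

Indeed, factors belonging to different arms are independent. Factors belonging to the same arm are nonnegative nonincreasing functions of one variable, so Chebyshev's association inequality applies to them.

An exploit step increases $U_s$ by at most $E_B(s)$, since $U_s(x)\ge\max_bx_b$. Therefore $\mathbb E\max_bX^b\le E_B(\tau)+\beta\sqrt\tau\,\mathbb Em$.

Take $\alpha=\inf_\tau(E_C(\tau)-E_B(\tau))/\sqrt\tau$. Each term is positive. By the central limit theorem and uniform integrability, the terms converge to a positive difference of expected Gaussian maxima. Hence $\alpha>0$.

**(b)** Put $\mu=\frac18\sqrt{n/\tau}\le1/4$ and mark a uniform arm. Given this arm, rewards are independent bits, with mean $1/2+\mu$ on the marked arm and $1/2$ elsewhere. Then $G=\mu\tau=\kappa\sqrt\tau$.

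Let $Q_c$ count the rounds in which some agent plays $c$. Let $\mathbb P_c$ be the law of the interaction when $c$ is marked, and $\mathbb P_0$ its law under fair bits. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le4\mu^2\mathbb E_0Q_c$. Since $\sum_cQ_c\le B\tau$, the inequalities of Pinsker and Jensen give

$$\frac1C\sum_c\mathbb E_cQ_c\le\frac\tau n+\tau\sqrt{2\mu^2\tau/n}\le\frac\tau2.$$

Condition on the marked arm $c$. Define $Y^b$ like $X^b$, but with each reward centered at its own mean. By induction, $X^b\le Y^b+\mu Q_c$. If $m_t$ counts the exploit steps so far, then

$$B^{-m_t-1}\sum_be^{\mu Y^b-\mu^2t/8}$$

is a supermartingale starting at 1. This follows from Hoeffding's lemma and the fact that an exploit step multiplies the sum by at most $B$. By Jensen's inequality,

$$\mathbb E\max_bY^b\le\mu\tau/8+(\mathbb Em+1)\ln B/\mu.$$

Now $\ln B/\mu=\beta\sqrt\tau\le G/8$. Averaging over $c$ gives $\mathbb E\max_bX^b\le\frac34G+\beta\sqrt\tau\,\mathbb Em$, as claimed. ∎

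*Proof of the lower bounds in Theorem 3.* Use the corresponding part of Lemma 8, and set

$$\rho=\lceil1+2\kappa/\alpha\rceil,\quad J=1+\lfloor8\beta M/\alpha\rfloor,\quad\tau_1=\Big\lfloor\frac T{2\rho^{2(J-1)}}\Big\rfloor,\quad\tau_j=\rho^{2(j-1)}\tau_1.$$

Suppose first that $\tau_1\ge\tau_0$. Concatenate independent blocks of lengths $\tau_1,\dots,\tau_J$, whose total is at most $T$. Let $m_i$ count the tuner's exploit steps in block $i$ of this sequence, so that $\sum_im_i\le M$.

Instance $j$ follows this sequence through block $j$ and pays $1/2$ on all arms afterwards. Compare with the marked arm of block $j$. It is independent of the earlier blocks, so its expected excess in them is nonnegative. Lemma 8 gives

$$R\ge\alpha\sqrt{\tau_j}-\kappa\sum_{i<j}\sqrt{\tau_i}-\beta\sum_{i\le j}\sqrt{\tau_i}\,\mathbb Em_i\ge\sqrt{\tau_j}\Big(\frac\alpha2-\beta\sum_{i\le j}\rho^{i-j}\mathbb Em_i\Big).$$

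The average over $j$ of the last sum is at most $2M/J\le\alpha/(4\beta)$. Some $j$ therefore yields

$$R\ge\frac\alpha4\sqrt{\tau_1}\ge\frac\alpha8\sqrt T\,\rho^{-8\beta M/\alpha}.$$

If instead $\tau_1<\tau_0$, the last expression is at most $\alpha\sqrt{\tau_0}/4$, and (5) gives the same bound up to a constant. In case (b), $\rho=9$ and $8\beta/\alpha=2048\ln B/n$. Combining with (5) proves both parts. ∎

*Proof of Theorem 5.* Use Lemma 8(a). Take $J=1+\lfloor2\beta M/\alpha\rfloor$ disjoint intervals of length $\tau=\lfloor T/J\rfloor$. If $\tau=0$, the claim follows from (5).

Otherwise, one interval contains at most $\alpha/(2\beta)$ permitted exploit times in expectation. Place the block there, and let all other rewards be $1/2$. The regret is at least $\alpha\sqrt\tau/2$. ∎

### A.5 Lower Bounds with Change Points

Let $k=\lfloor V/2\rfloor\ge V/3$. Given $A>1$, put $q=1/(1+A)$ and $\mu=1/2-q$.

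An *$(A,w,K)$-block* consists of $k$ periods, each divided into $K$ windows of $w$ rounds. In each period, one independent uniform window is *good*. Arm 2 pays independent bits, with mean $1-q$ in good windows and mean $q$ elsewhere. All other arms pay $1/2$.

Suppose all rewards are set to $1/2$ after the last good window of a block. A comparator can play arm 2 in the good windows of that block and after the last one, and arm 1 at all other times. It has at most $2k\le V$ segments and expected excess $k\mu w$.

**Lemma 9.** Suppose $(A-1+1/A)^w\le K$. Let $W$ be the largest virtual score attained at any time in an $(A,w,K)$-block. Then for every tuner,

$$\mathbb EW\le\frac{k+(\mathbb Em+1)\ln(1+B/\sqrt A)}{\ln A}.$$

*Proof.* Let $\mathbb P$ be the law of the block, and $\mathbb P_0$ its law with no good windows. Under $\mathbb P_0$, the likelihood ratio of one period is an average of $K$ independent variables. Each has mean one and second moment

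$$\Big(\frac{(1-q)^2}q+\frac{q^2}{1-q}\Big)^w=(A-1+1/A)^w\le K.$$

The ratio thus has second moment at most 2. Jensen's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le k\ln2\le k$.

Let $W$ and $m$ now denote running values, and define

$$Z=\sum_bA^{2(X^b-W)},\qquad U=A^W\,\frac{1+Z/\sqrt A}{(1+B/\sqrt A)^{m+1}}.$$

Initially $U=1$. We show that $U$ is a supermartingale under $\mathbb P_0$ by dividing a round into three operations.

1. *Add the excesses, keeping $W$ fixed.* This preserves the expectation of $Z$, since $qA+(1-q)/A=1$.
2. *Update $W$.* All virtual scores are multiples of $1/2$. If $W$ increases, it does so by $1/2$, and $Z\ge A$ beforehand. The update replaces $Z$ by $Z/A$. It does not increase $U$, because $\sqrt A+Z/A\le1+Z/\sqrt A$ whenever $Z\ge A$.
3. *Exploit.* Afterwards $Z\le B$. The extra factor in the denominator therefore covers the increase in the numerator.

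So $\mathbb E_0U\le1$ at the end of the block. The Donsker–Varadhan inequality gives

$$\mathbb E\ln U\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb E_0U\le k.$$

Since $W\ln A\le\ln U+(m+1)\ln(1+B/\sqrt A)$, the lemma follows. ∎

*Proof of the lower bound in Theorem 4.* We bound $R$ by each of the two terms.

**The first term.** Put $\zeta=\ln(1+B)$ and

$$d=\big\lceil2(1+\zeta)+\sqrt{2\zeta M/k}\,\big\rceil.$$

Let $s$ be the largest integer with $k4^s2^{35d}\le T$. If $s<1$, then $\sqrt{kT}\,2^{-18d}\le2k$, and (5) suffices. So assume $s\ge1$.

For $j=1,\dots,d$, concatenate independent $(A_j,w_j,K)$-blocks with

$$\mu_j=2^{-s-j},\qquad A_j=\frac{1+2\mu_j}{1-2\mu_j},\qquad w_j=\frac d{\mu_j^2},\qquad K=2^{32d}.$$

Their total length is at most $2kKd\,4^{s+d}\le k4^s2^{35d}\le T$. Since $\mu_j\le1/4$,

$$A_j-1+\frac1{A_j}=1+\frac{16\mu_j^2}{1-4\mu_j^2}\le e^{22\mu_j^2}.$$

As $e^{22}<2^{32}$, Lemma 9 applies to every block. Also $\ln A_j\ge4\mu_j$.

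Let $m_i$ and $W_i$ refer to block $i$ when the tuner runs on the full sequence. Instance $j$ follows that sequence through the last good window of block $j$, and pays $1/2$ afterwards. On this instance, the population's final excess is at most $\sum_{i\le j}W_i$. The comparator for block $j$ has expected excess $kd/\mu_j$. Therefore

$$\mu_jR\ge kd-\frac14\sum_{i\le j}2^{i-j}\big(k+\zeta+\zeta\,\mathbb Em_i\big).$$

By the choice of $d$, both $k+\zeta$ and $\zeta M/d$ are at most $kd/2$. The average of the right side over $j$ is thus at least

$$kd-\tfrac12(k+\zeta+\zeta M/d)\ge kd/2.$$

For some $j$, it follows that

$$R\ge\frac{kd}{2\mu_j}\ge k2^s\ge\tfrac12\sqrt{kT}\,2^{-18d}.$$

Since $d=O(1+\sqrt{M/V})$, this is the first term.

**The second term.** Take

$$A=B^2(1+M/k)^2\ge9,\qquad w=\Big\lfloor\frac{\ln(T/k)}{2\ln A}\Big\rfloor,\qquad K=\lceil A^w\rceil.$$

If $w\ge1$, use one block, cut after its last good window. Its length is at most $kwK\le kA^{2w}\le T$. We have $\mu\ge2/5$ and $(M+1)B/\sqrt A\le k$. Lemma 9 gives $\mathbb EW\le2k/\ln9\le k$. Hence

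$$R\ge k\Big(\frac{2w}5-1\Big)\ge\frac{k\ln(T/k)}{5\ln A}-2k.$$

This also holds trivially when $w=0$. By (5), $2k\le CR$, so

$$(1+C)R\ge\frac{k\ln(T/k)}{5\ln A}.$$

Finally, $\ln A=O(\ln(e+M/V))$. Together with $R\ge V/C$, this gives

$$R=\Omega\Big(V\,\frac{\ln(eT/V)}{\ln(e+M/V)}\Big).\qquad∎$$
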